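\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Theorem \ref{th.main}}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{remark*}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\tree{\mathbb{T}}
\newcommand\sol{\mathcal{K}}
\newcommand\init{\mathcal{I}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\NO[1]{\lVert #1\rVert}
\newcommand\wh[1]{\widehat{#1}}

\title{Butcher series and control theory: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrivel proved that the system $x'=Ax+Bv+\lambda F(x)$ can be steered to zero by an
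explicit series indexed by planar trees, provided that $(A,B)$ satisfies the Kalman
condition, $F$ is an entire series of multilinear maps of degree at least two, and
$\lambda$ is small. We give a short proof of this theorem, including its quantitative
form. One induction on partial sums bounds the control and the trajectory together.
No tree is counted, and one of the two original smallness conditions is no longer needed.
\end{abstract}

\section*{Introduction}
Expansions indexed by rooted trees are the basic tool of J.~C.~Butcher's theory of
Runge--Kutta methods \cite{Butcher}. D.~Harrivel \cite{Harrivel} used their planar
version to build controls for weakly nonlinear equations, each coefficient coming from
a quadratic minimization problem in $\R^n$. Most of his paper is devoted to the
convergence of the resulting series. The purpose of this note is to prove his results
with much less work.

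Fix $T>0$, a real $n\times n$ matrix $A$ and $\lambda\in\R$. The equation under study is
\begin{equation}\label{P}\tag{$\mathcal{P}_\lambda$}
\left\{
\begin{array}{l}
x\in\sol:=\mathcal{C}^0([0,T],\R^n)\cap H^1((0,T),\R^n)\\
x'=Ax+f+\lambda F(x)\\
x(0)=x^0,
\end{array}
\right.
\end{equation}
with data $(x^0,f)$ in $\init:=\R^n\times L^2((0,T),\R^n)$. Throughout the paper we make
the same hypothesis as \cite{Harrivel}:
\begin{itemize}
\item[\textbf{(H)}] $F(x)=\sum_{r\ge2}F_r(x,\ldots,x)$, where each
$F_r:\sol^r\to L^2((0,T),\R^n)$ is a bounded $r$--linear map, and
$|F|(z):=\sum_{r\ge2}\NO{F_r}z^r$ is an entire function.
\end{itemize}
In the control problem $f=Bv$, where the linear map $B:\R^m\to\R^n$ satisfies the Kalman
condition
\begin{equation}\label{K}\tag{K}
\operatorname{rank}(B,AB,\ldots,A^{n-1}B)=n,
\end{equation}
and one looks for $v\in L^2((0,T),\R^m)$ such that $x(T)=0$.

Let $\tree$ be the set of planar trees whose internal vertices have at least two
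children, and let $|b|$ be the number of internal vertices of $b\in\tree$. Harrivel
attaches to each $b$ a control $v(b)$ and a trajectory $x(b)$, both independent of
$\lambda$; their definitions are recalled below. Let $M$ be the norm of the solution
operator $\init\to\sol$ of $(\mathcal P_0)$, and put $\mu:=\NO{(x^0,Bv(\circ))}$, where
$\circ$ is the tree with one vertex.

\begin{maintheorem}
Assume \textup{(H)} and \eqref{K}. There is $\beta\ge0$, depending only on $A$, $B$ and
$T$, such that if
$$(1+\beta)\,|\lambda|\,|F|(2M\mu)\le\mu,$$
then $\wh v=\sum_b\lambda^{|b|}v(b)$ and $\wh x=\sum_b\lambda^{|b|}x(b)$ converge
absolutely in $H^1$, the function $\wh x$ solves \eqref{P} with $f=B\wh v$, and
$\wh x(T)=0$.
\end{maintheorem}

\begin{remark*}
This contains Theorems 2.2 and 2.3 of \cite{Harrivel} (see Remark \ref{rem.compare}). As
in the proof given there, the controlled solution is the sum of the Butcher series.
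Since (H) allows $F$ to be nonlocal in time, there may be other solutions; see Remark
\ref{rem.unique}. We also reprove Theorem 1.1 of \cite{Harrivel}, on equations whose
data are tree series, with its constant $16$ replaced by $2$.
\end{remark*}

The proof in \cite{Harrivel} estimates each coefficient separately. It expands the
coefficient by means of a coproduct, bounds the result by an auxiliary character,
computes this character, counts trees by their number of vertices, and sums a generating
series. The counting and summation are carried out once for the trajectory and once for
the control, which produces two smallness conditions.

We never expand a tree beyond its root. If $b$ has branches $b_1,\ldots,b_r$, then $x(b)$
solves a linear equation with source $Bv(b)+g(b)$, where
$g(b)=F_r(x(b_1),\ldots,x(b_r))$, and $v(b)$ is a fixed linear function of $g(b)$.
Hence $\NO{x(b)}\le M(1+\beta)\NO{g(b)}$. The sums
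$s_N=\sum_{|b|<N}|\lambda|^{|b|}\NO{x(b)}$ therefore satisfy
$$s_{N+1}\le M\mu+M(1+\beta)\,|\lambda|\,|F|(s_N),$$
and so they never exceed $2M\mu$.

The ingredients are known. The coefficients and the functionals are Harrivel's, and Lemma
\ref{lem.root} translates his formula for the coproduct of a grafted tree. Bounding a
tree sum by iterating a monotone map is a form of Cauchy's method of majorants. It is
familiar from cluster expansions: see Fern\'andez and Procacci \cite[\S4.2]{FP}, and
Jansen, Kuna and Tsagkarogiannis \cite[Theorem 2.3]{JKT}, whose induction is the closest
to ours. Faris \cite{Faris} gives an account of tree expansions for fixed point equations.
Inserting the Gramian control of the linear system into the nonlinear one is the usual
first step in fixed point proofs of controllability \cite{Lukes,BD}, and power series
controls for polynomial systems were constructed by Cerven and Bullo \cite{CB}. The mere
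existence of a control also follows from the classical linearization argument \cite{LM},
which does not by itself give the absolute convergence of the sum over trees. Our
contribution is the observation that Harrivel's coefficients obey a recursion to which
the majorant induction applies directly. No result of the works just cited is used in the
proofs.

Section \ref{sec.trees} introduces planar trees and contains the convergence argument.
Section \ref{sec.control} computes the controls $v(b)$ and proves Theorem \ref{th.main}.

\section{Planar trees}\label{sec.trees}
We keep the terminology of \cite{Harrivel}.

\begin{definition}
The set $\tree$ of \emph{non--degenerate planar trees} is generated by two rules. It
contains the tree $\circ$ consisting of a single leaf. For $r\ge2$ and every ordered list
$(b_1,\ldots,b_r)\in\tree^r$, it contains the tree $B_+(b_1,\ldots,b_r)$ whose root
carries the branches $b_1,\ldots,b_r$. Each $b\ne\circ$ comes from exactly one such list.
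\end{definition}

The set $\tree$ is countable. We write $\NO b$ for the number of leaves of $b$. The
number $|b|$ of internal vertices satisfies
\begin{equation}\label{degree}
|{\circ}|=0,\qquad |B_+(b_1,\ldots,b_r)|=1+|b_1|+\cdots+|b_r|.
\end{equation}

\begin{definition}
For $c\in\tree$ and $E=(E_1,\ldots,E_{\NO c})\in\tree^{\NO c}$, the tree $E\propto c$ is
the result of substituting $E_1,\ldots,E_{\NO c}$ for the leaves of $c$, from left to
right.
\end{definition}

\begin{notation}
For a family $w=(w(b))_{b\in\tree}$ in a Banach space, put
$$
|w|_N:=\sum_{|b|<N}|\lambda|^{|b|}\NO{w(b)},\qquad
|w|:=\sum_{b\in\tree}|\lambda|^{|b|}\NO{w(b)}=\sup_{N\ge0}|w|_N.
$$
These sums are taken in $[0,\infty]$, with $0^0=1$. When $|w|<\infty$ we write
$\wh w:=\sum_b\lambda^{|b|}w(b)$.
\end{notation}

\subsection{Application: convergence of Butcher series}
We fix on $\sol$ any norm equivalent to the $H^1$ norm, and on $\init$ any of the usual
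product norms, so that $\NO{(0,f)}=\NO f_{L^2}$. The linear problem $(\mathcal P_0)$ is
solved by the bounded operator $S:\init\to\sol$,
\begin{equation}\label{Duhamel}
S(x^0,f)(t):=e^{tA}\Bigl(x^0+\int_0^te^{-sA}f(s)\dd s\Bigr),\qquad M:=\NO S.
\end{equation}

\begin{definition}[\cite{Harrivel}]
The multilinear maps $\Phi(c):\init^{\NO c}\to\sol$ are given by $\Phi(\circ):=S$ and
$$
\Phi(B_+(c_1,\ldots,c_r))(w^1,\ldots,w^r)
:=S\bigl(0,F_r(\Phi(c_1)(w^1),\ldots,\Phi(c_r)(w^r))\bigr),
$$
where $w^i\in\init^{\NO{c_i}}$. For a family $u:\tree\to\init$, the family
$\Phi\ast u:\tree\to\sol$ is given by the finite sums
\begin{equation}\label{convolution}
(\Phi\ast u)(b):=\sum_{(E,c)\,:\,E\propto c=b}
\Phi(c)\bigl(u(E_1),\ldots,u(E_{\NO c})\bigr).
\end{equation}
\end{definition}

\begin{theorem}\label{th.series}
Assume \textup{(H)}. Let $u:\tree\to\init$ satisfy $|u|<\infty$ and
\begin{equation}\label{cond.series}
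|\lambda|\,|F|(2M|u|)\le|u|.
\end{equation}
Then $|\Phi\ast u|\le2M|u|$, and $\sum_b\lambda^{|b|}(\Phi\ast u)(b)$ solves \eqref{P}
with data $\wh u$.
\end{theorem}

We deduce this from two lemmas, which will also prove the control theorem. Given any
family $u:\tree\to\init$, summable or not, we write
\begin{equation}\label{def.g}
x:=\Phi\ast u,\qquad g(\circ):=0,\qquad
g(B_+(b_1,\ldots,b_r)):=F_r(x(b_1),\ldots,x(b_r)).
\end{equation}
In \cite{Harrivel} the function $g(b)$ is denoted by $F[(\Phi\ast u)(B_-(b))]$.

\begin{lemma}\label{lem.root}
For all $b\in\tree$,
\begin{equation}\label{root}
x(b)=S\bigl(u(b)+(0,g(b))\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The term $c=\circ$ of \eqref{convolution} is $Su(b)$, and it is the only term if
$b=\circ$. Let $b=B_+(b_1,\ldots,b_r)$. The other terms are those for which
$c=B_+(c_1,\ldots,c_r)$ and $E$ is the concatenation of lists $E^1,\ldots,E^r$ with
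$E^i\propto c_i=b_i$. The $r$ pairs $(E^i,c_i)$ vary independently. By multilinearity of
$F_r$, these terms add up to $S(0,F_r(x(b_1),\ldots,x(b_r)))$.
\end{proof}

\begin{lemma}\label{lem.bound}
Suppose that $a:\tree\to[0,\infty)$ and $\kappa,\rho\in[0,\infty)$ satisfy
$$
\NO{x(b)}\le a(b)+\kappa\NO{g(b)}\quad\text{for all }b\in\tree,
\qquad |a|+\kappa\,|\lambda|\,|F|(\rho)\le\rho.
$$
Then $|x|\le\rho$ and $|g|\le|\lambda|\,|F|(\rho)$. If in addition $|u|<\infty$, then
$\wh x$ solves \eqref{P} with data $\wh u$.
\end{lemma}

\begin{proof}
We have $|x|_0=0$. Suppose that $|x|_N\le\rho$. By \eqref{degree}, the branches of a tree
with $|b|<N+1$ satisfy $|b_i|<N$. Thus
$$
|g|_{N+1}\le|\lambda|\sum_{r\ge2}\NO{F_r}
\sum_{|b_1|,\ldots,|b_r|<N}\ \prod_{i=1}^r|\lambda|^{|b_i|}\NO{x(b_i)}
=|\lambda|\,|F|(|x|_N)\le|\lambda|\,|F|(\rho),
$$
and so $|x|_{N+1}\le|a|+\kappa|g|_{N+1}\le\rho$. Both bounds follow by induction.

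By absolute convergence we may now group the terms of $\wh g$ according to $r$:
$$
\wh g=\lambda\sum_{r\ge2}\ \sum_{b_1,\ldots,b_r\in\tree}
F_r\bigl(\lambda^{|b_1|}x(b_1),\ldots,\lambda^{|b_r|}x(b_r)\bigr)=\lambda F(\wh x).
$$
If $|u|<\infty$, multiplying \eqref{root} by $\lambda^{|b|}$ and summing gives
$\wh x=S\bigl(\wh u+(0,\lambda F(\wh x))\bigr)$, which is \eqref{P}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.series}]
By \eqref{root} and \eqref{cond.series}, Lemma \ref{lem.bound} applies with
$a(b)=M\NO{u(b)}$, $\kappa=M$ and $\rho=2M|u|$.
\end{proof}

\begin{example}\label{ex}
The constant $2$ in \eqref{cond.series} cannot be lowered in general. Take $n=1$, $T=1$,
$A=0$, and let the only nonzero $F_r$ be $F_2(x,z)=x(1)z(1)$, regarded as a constant
function. For the norms $|x(0)|+\NO{x'}_{L^2}$ on $\sol$ and $|x^0|+\NO f_{L^2}$ on
$\init$, we have $M=\NO{F_2}=1$. If $u(\circ)=(1,0)$ and $u(b)=0$ otherwise, then
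\eqref{cond.series} reads $|\lambda|\le1/4$. Any solution satisfies
$x(1)=1+\lambda x(1)^2$, so there is none for $\lambda>1/4$.
\end{example}

\section{Application to the control problem}\label{sec.control}
Fix $x^0\in\R^n$ and $B:\R^m\to\R^n$. Put $\xi(\circ):=x^0$, and $\xi(b):=0$ for
$b\ne\circ$. A family $v:\tree\to L^2((0,T),\R^m)$ determines the data
$$u(b):=(\xi(b),Bv(b)),$$
and hence the families $x$ and $g$ of \eqref{def.g}. For $\eta\in\R^n$, let
$y_\eta(t):=e^{-tA^*}\eta$ be the solution of the adjoint problem $-y'=A^*y$,
$y(0)=\eta$. Harrivel's functionals are
\begin{equation}\label{J}
J(b)(\eta):=\frac12\int_0^T|B^*y_\eta|^2\dd t+\langle\xi(b),\eta\rangle
+\int_0^T\langle y_\eta,g(b)\rangle\dd t.
\end{equation}
The first assertion of the next theorem is his construction of the controls
\cite[Theorem 2.1]{Harrivel}.

\begin{theorem}\label{th.def}
Assume \textup{(H)} and \eqref{K}. There is a unique family $v$ such that, for each
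$b\in\tree$, we have $v(b)=B^*y_{\eta(b)}$ with $\eta(b)$ a minimizer of $J(b)$. It
satisfies
\begin{equation}\label{linear}
x(b)(T)=0\quad\text{for all }b,\qquad
\NO{v(b)}_{L^2}\le\gamma\NO{g(b)}_{L^2}\quad\text{for all }b\ne\circ,
\end{equation}
where $\gamma$ depends only on $A$, $B$ and $T$.
\end{theorem}

\begin{proof}
Define $R:L^2((0,T),\R^n)\to\R^n$ by $Rf:=\int_0^Te^{-tA}f(t)\dd t$, so that
$R^*\eta=y_\eta$. The Gramian $G:=RBB^*R^*$ is symmetric and positive definite. Indeed,
if $\langle G\eta,\eta\rangle=\NO{B^*y_\eta}_{L^2}^2$ vanishes, then differentiating
$B^*y_\eta=0$ at $t=0$ gives $B^*(A^*)^j\eta=0$ for all $j\ge0$, and $\eta=0$ by
\eqref{K}. Consequently
$$J(b)(\eta)=\tfrac12\langle G\eta,\eta\rangle+\langle\xi(b)+Rg(b),\eta\rangle$$
has the single minimizer $-G^{-1}(\xi(b)+Rg(b))$, and the condition on $v(b)$ is
\begin{equation}\label{formula}
v(b)=-B^*R^*G^{-1}\bigl(\xi(b)+Rg(b)\bigr).
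\end{equation}
As $g(b)$ involves only the $v(c)$ with $|c|<|b|$, this determines $v$ by induction on
$|b|$. It also gives the bound in \eqref{linear}, with $\gamma:=\NO{B^*R^*G^{-1}R}$.
Finally \eqref{root}, \eqref{Duhamel} and \eqref{formula} yield
\[
x(b)(T)=e^{TA}\bigl(\xi(b)+RBv(b)+Rg(b)\bigr)=0.\qedhere
\]
\end{proof}

\begin{theorem}\label{th.main}
Assume \textup{(H)} and \eqref{K}, and let $v$ be the family of Theorem \ref{th.def}. Put
$\beta:=\gamma\NO B$ and $\mu:=\NO{u(\circ)}$. Suppose that
\begin{equation}\label{cond}
(1+\beta)\,|\lambda|\,|F|(2M\mu)\le\mu.
\end{equation}
\begin{enumerate}
\item We have $|u|\le2\mu$ and $|x|\le2M\mu$, and the series
$\wh v=\sum_b\lambda^{|b|}v(b)$ converges absolutely in $L^2$ and in $H^1$.
\item The function $\wh x=\sum_b\lambda^{|b|}(\Phi\ast u)(b)$ solves \eqref{P} with
$f=B\wh v$, and $\wh x(T)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
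By \eqref{root} and \eqref{linear},
$$
\NO{x(\circ)}\le M\mu,\qquad \NO{x(b)}\le M(1+\beta)\NO{g(b)}\quad\text{for }b\ne\circ.
$$
In view of \eqref{cond}, Lemma \ref{lem.bound} applies with $a(\circ)=M\mu$, $a(b)=0$ for
$b\neq\circ$, $\kappa=M(1+\beta)$ and $\rho=2M\mu$. It gives $|x|\le2M\mu$ and
$|g|\le\mu/(1+\beta)$. Hence, by \eqref{linear},
$$
|u|\le\mu+\beta|g|\le2\mu,\qquad |v|\le\NO{v(\circ)}_{L^2}+\gamma|g|<\infty.
$$
All the $v(b)$ lie in the finite--dimensional space $\{B^*y_\eta:\eta\in\R^n\}$, on which
the $L^2$ and $H^1$ norms are equivalent. This proves the first assertion.

Since $|u|<\infty$, the same lemma shows that $\wh x$ solves \eqref{P} with data
$\wh u=(x^0,B\wh v)$. Convergence in $\sol$ implies uniform convergence, and every $x(b)$
vanishes at $T$, so $\wh x(T)=0$.
\end{proof}

\begin{remark}\label{rem.compare}
Let us recover the statements of \cite{Harrivel}. The numbers $M$, $\beta$ and $\mu$ do
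not depend on $\lambda$, so \eqref{cond} holds for all small $\lambda$ (and for all
$\lambda$ if $\mu=0$). This gives Theorem 2.2 there. Theorem 2.3 there asserts that, for
some constants $C$ and $C'$ depending on $A$, $B$ and $T$, the condition
$$\theta:=C'\,|\lambda|\,M\mu^{-1}|F|(C\mu)<1$$
implies $|v|<\infty$ and $|u|\le16\mu/(1-\theta)$. It further asserts that $\wh v$ is a
control if, in addition, $|\lambda|\,|u|^{-1}|F|(16M|u|)<1$. Take $C=2M$ and
$C'=(1+\beta)/M$. Then $\theta<1$ implies \eqref{cond}, and Theorem \ref{th.main} gives
all these conclusions, with the better bound $|u|\le2\mu$ and without the additional
condition.
\end{remark}

\begin{remark}\label{rem.unique}
The statements of \cite{Harrivel} speak of \emph{the} solution of \eqref{P}, and the proof
takes it to be $\wh x$. This reading is necessary. For the equation of Example \ref{ex}
with $B=1$, \eqref{linear} gives $g=0$, so $\wh v=-x^0$ and $\wh x(t)=(1-t)x^0$. For every
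$\lambda\ne0$, the function $\wh x(t)+t/\lambda$ solves the same problem and does not
vanish at $t=1$.

However, under the hypotheses of Theorem \ref{th.main}, $\wh x$ is the only solution in a
ball of any fixed radius $\sigma\ge2M\mu$ once $\lambda$ is small. Indeed, let $z$ be a
solution with the same data and $\NO z\le\sigma$. Changing one argument of $F_r$ at a time
gives
$$
\NO{z-\wh x}\le M|\lambda|\,\NO{F(z)-F(\wh x)}
\le M|\lambda|\,|F|'(\sigma)\,\NO{z-\wh x},
$$
so $z=\wh x$ when $M|\lambda|\,|F|'(\sigma)<1$. If \eqref{P} is an ordinary differential
equation, that is, $F(x)(t)=h(x(t))$ with $h$ locally Lipschitz, then Gronwall's
inequality shows that $\wh x$ is the only solution in $\sol$.
\end{remark}

\end{document}
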